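# Minimax Bounds for Learning Balancing Weights of Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well re-weighting can remove selection bias when the treatment is continuous. The setting is that of Wang et al. (NeurIPS 2022): overlap holds, and the covariate distribution is Lipschitz in the dose under the Gaussian-kernel maximum mean discrepancy (MMD). The dimension and bandwidth are fixed, and the dose density is bounded. We score a learned weight function by the MMD between the re-weighted subpopulation at a dose and the whole population, averaged over doses. For non-negative weights learned from $n$ units, the minimax rate is only logarithmic. It is $\Theta((\log\log n/\log n)^2)$ for covariates in a cube and $\Theta(1/\log n)$ on $\mathbb R^d$. The same lower bounds hold for the excess of the worst-case IPM term in the generalization bound of Wang et al. Allowing negative weights changes the minimax rate on a cube to $n^{-1/4+o(1)}$. If the shift is Lipschitz in Wasserstein distance, the rate is $\Theta(n^{-1/4})$ with or without the sign constraint. Variants of one algorithm attain all of these rates.

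## 1 Introduction

In observational studies, units that receive different doses usually have different covariates. A common remedy is to re-weight the units at each dose so that they resemble the population. For a binary treatment with overlap, non-negative weights bring the MMD between the groups down to order $n^{-1/2}$. For a continuous treatment, no dose is observed twice, so the weights must be learned from neighbouring doses.

Wang et al. [1] base their algorithm ADMIT on this idea. They bound the marginal loss at dose $t$ by a re-weighted factual loss plus an Integral Probability Metric (IPM) term, which they implement with a Gaussian kernel. They assume that the covariate distribution $p_t$ is $\alpha$-Lipschitz in $t$ under the IPM. Pooling doses over neighbourhoods of size $\delta$ then gives remainders of order $\alpha\delta+(n\delta)^{-1/2}+n^{-1/3}$. This suggests that balancing weights can be learned to accuracy $n^{-1/3}$.

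We show that no algorithm achieves this accuracy in the worst case, and we determine what can be achieved (Table 1). The obstruction is that two distributions can be extremely close in MMD and yet far apart once both are multiplied by the same weight function. Sometimes every non-negative weight function that balances one of them fails to balance the other.

| Shift is Lipschitz in | Weights | Covariates | Minimax imbalance |
|---|---|---|---|
| Gaussian MMD | non-negative | cube | $\Theta((\log\log n/\log n)^2)$ |
| Gaussian MMD | non-negative | $\mathbb R^d$ | $\Theta(1/\log n)$ |
| Gaussian MMD | signed | cube | $n^{-1/4+o(1)}$ |
| Wasserstein-1 | either | either | $\Theta(n^{-1/4})$ |

Table 1: Dose-averaged population imbalance in Gaussian MMD, under overlap and a bounded dose density, for fixed dimension and bandwidth.

We make three contributions in this setting:

1. We prove logarithmic lower bounds for all non-negative weights. They apply to the imbalance, to the excess of the IPM term of [1], and to the bias of a weighted empirical loss whose weights sum to one and ignore the outcomes.
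2. We construct non-negative weights whose imbalance matches the lower bound up to a constant.
3. We show that either signed weights on a cube or a Wasserstein shift assumption restores a polynomial rate, with optimal exponent $1/4$.

## 2 Related Work

The closest work is [1], which extends IPM bounds for binary treatments [2, 3]. Other approaches to continuous treatments reduce the dependence between dose and covariates, through representations [4] or through weights [5, 6, 7].

Two recent papers obtain fast rates from regularity in the dose. Sengupta and Imai [8] balance a fixed finite basis within dose bins and prove asymptotic normality, assuming that the outcome regression is sufficiently continuous in the dose. Kim and Wang [9] obtain minimax rates for the dose-response curve when the regression lies in a reproducing kernel Hilbert space (RKHS) of dose and covariates jointly. Neither addresses the balance attainable under the shift assumption of [1].

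Sign constraints are known to trade balance against extrapolation [10, 11]. To our knowledge, a gap between logarithmic and polynomial minimax rates has not been shown for this problem. Logarithmic upper bounds appear in the analysis of kernel mean matching [12] when the regression function lies outside the RKHS [13]. Our lower bounds use test functions inside its unit ball. Appendix A credits the techniques we use.

## 3 Problem Formulation

We observe $n$ i.i.d. units $(X_i,T_i,Y_i)$ with $T_i\in[0,1]$ and $Y_i=Y_i^{T_i}$. The covariate space $\mathcal X$ is a cube $[-R,R]^d$ or all of $\mathbb R^d$. Let $p$ be the law of $X$, and let $p_t=p_{T|X}(t|\cdot)\,p/p_T(t)$ be its law given $T=t$.

Let $k(x,y)=e^{-|x-y|^2/2}$, and let $\mathcal G$ be the unit ball of its RKHS. Any other fixed bandwidth reduces to this one by rescaling. For a finite signed measure $\mu$, write $\mu(g)=\int g\,d\mu$ and $\|\mu\|=\sup_{g\in\mathcal G}|\mu(g)|$. Thus $\mathrm{IPM}_{\mathcal G}(p,q)=\|p-q\|$.

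Fix $c\in(0,1)$ and $\alpha>0$.

**Assumption 1.** *(Unconfoundedness)* $\{Y^t\}_{t\in[0,1]}\perp T\mid X$.

**Assumption 2.** *(Overlap)* $p_{T|X}(t|x)\ge c$ and $p_T(t)\le1/c$ for all $t$ and $x$.

**Assumption 3.** *(Smooth shift)* $\|p_t-p_s\|\le\alpha|t-s|$ for all $s$ and $t$.

These are the assumptions of [1] together with an upper bound on $p_T$. Our lower bounds take $T$ uniform, so that addition costs them nothing.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Let $\mathcal P_W$ be the class with Assumption 3 replaced by $W_1(p_t,p_s)\le\alpha|t-s|$. Functions in $\mathcal G$ are bounded by one and are 1-Lipschitz, so $\mathcal P_W\subset\mathcal P$.

A *rule* maps the sample, possibly at random, to a function $\hat w(t,x)$. Put $p_t^w=w(t,\cdot)\,p_t$. For a hypothesis $f_t$ with conditional expected loss $l_{f_t}(x)$, the marginal loss is $\epsilon(f_t)=p(l_{f_t})$. The re-weighted factual loss is $\epsilon_w(f_t|T=t)=p_t^w(l_{f_t})$. If $l_{f_t}\in\mathcal G$, then

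$$|\epsilon(f_t)-\epsilon_w(f_t|T=t)|\le\|p_t^w-p\|\le \mathrm{IPM}_{max}(p_t^w):=\max_s\|p_t^w-p_s\|, \tag{1}$$

because $p$ is a mixture of the $p_s$. The last term is the one in Theorem 2 of [1]. We study both terms:

$$\mathrm{Imb}(w)=\int\|p_t^w-p\|\,p_T(t)\,dt,\qquad \mathrm{Exc}(w)=\int\big[\mathrm{IPM}_{max}(p_t^w)-\mathrm{IPM}^*\big]p_T(t)\,dt.$$

Here $\mathrm{IPM}^*$ is the infimum of $\mathrm{IPM}_{max}$ over finite signed measures. By projection onto a closed convex hull, it is also the infimum over finite mixtures of the $p_s$. By overlap, each such mixture equals $p_t^w$ for some $w\ge0$, and so does $p$. Hence, when the law is known, both criteria have infimum zero over non-negative weights.

Throughout, $C$ and $\gamma$ denote positive constants that depend only on $(c,\alpha,\mathcal X)$. All theorems hold for $n$ larger than such a constant.

## 4 Theoretical Analyses and Algorithm

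We first give the lower bounds for non-negative weights, then the matching upper bound, and then the polynomial rates. The algorithm comes last. Proofs are in Appendix B.

### 4.1 Lower bounds for non-negative weights

The starting point is a perturbation that changes the mass of an isolated atom by a constant and is almost invisible to the MMD.

**Lemma 1.** *There is a universal $C_0\ge1$ with the following property. Let $K\ge1$ be an integer, $r>0$ and $\eta=r/(2K)$. There exist a symmetric, finitely supported probability measure $\rho$ on $[-r,r]$ and a signed measure $\nu$ of total mass zero with $|\nu|\le\rho$, such that:*

1. *$\nu(\{0\})\ge1/11$, and $0$ is the only atom of $\rho$ in $(-\eta,\eta)$;*
2. *$\int|x|^jd\rho\le C_0\eta^j$ for $j=1,2,3$;*
3. *$\|\nu\|\le(2er^2/K)^{K/2}$.*

Suppose a subpopulation contains a cluster shaped like $\rho$, and the same cluster is much tighter in the population. To match its second moment, a non-negative weight function must put most of the cluster's mass on the central atom. By item 3, Assumption 3 allows the mass of this atom to oscillate between consecutive observed doses. The correct weight for the atom therefore cannot be learned.

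Define

$$\psi_n=\begin{cases}(\log\log n/\log n)^2,&\mathcal X=[-R,R]^d,\\ 1/\log n,&\mathcal X=\mathbb R^d.\end{cases}$$

**Theorem 1.** *Every rule with $\hat w\ge0$ satisfies*

$$\sup_{\mathcal P}\mathbb E\,\mathrm{Imb}(\hat w)\ge\gamma\psi_n,\qquad \sup_{\mathcal P}\mathbb E\,\mathrm{Exc}(\hat w)\ge\gamma\psi_n.$$

*This holds even if $p$ is known, $T$ is uniform, and an oracle multiplies each $p_t^{\hat w}$ by the most favourable non-negative scalar.*

The last clause covers exact normalization of the weights at every dose.

Many methods assign weights only to the observed units. The next theorem covers those that do not use the outcomes. Its target $\mathbb E_T[\epsilon(f_T)]$ is the quantity through which Theorem 1 of [1] bounds the error of the average dose-response function.

**Theorem 2.** *Let $W_1,\dots,W_n\in[0,1]$ be functions of $(X_i,T_i)_{i\le n}$, for example non-negative weights summing to one. Let $L$ be the squared loss and let $f_t\equiv0$. There is a law in $\mathcal P$, with outcomes in $[0,1]$ and $l_{f_t}\in\mathcal G$ for all $t$, such that*

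$$\Big|\mathbb E\sum_{i=1}^nW_i\,L(Y_i,f_{T_i}(X_i))-\mathbb E_T[\epsilon(f_T)]\Big|\ge\gamma\psi_n.$$

The loss in this example need not be continuous in the dose. The assumptions of [1] permit this, whereas [8, 9] impose regularity in the dose.

### 4.2 A matching upper bound

To control the total mass of the weights too, we use the kernel $k_+=(1+k)/2$ and its RKHS $\mathcal H_+$. The corresponding norm on measures satisfies

$$\|\mu\|_+^2=\tfrac12\mu(\mathcal X)^2+\tfrac12\|\mu\|^2.$$

The next lemma measures how much closeness in MMD survives multiplication.

**Lemma 2.** *Let $\nu$ be a difference of two probability measures on $\mathcal X$. Let $g_1,\dots,g_j$ lie in the unit ball of $\mathcal H_+$, with $1\le j\le K$.*

*(a) On $[-R,R]^d$, put $A=2ed^2\max(R,1)^2$. For every integer $m\ge4AK$,*
$$|\nu(g_1\cdots g_j)|\le2(AK)^{m/2}\|\nu\|+2(AK/m)^{m/2}.$$

*(b) On $\mathbb R^d$, for every $\Omega>0$,*
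$$|\nu(g_1\cdots g_j)|\le e^{\Omega^2/4}\|\nu\|+2^{1+d/4}e^{-\Omega^2/(8K)}.$$

Weights that are low-degree polynomials of RKHS functions can therefore be transferred between nearby doses. The following polynomial keeps them non-negative. Put $B=c^{-2}$, so that $p\le Bp_t$ for every $t$.

**Lemma 3.** *Let $\mathrm{Ch}_K$ be the Chebyshev polynomial of the first kind of degree $K$, and let*

$$v_K(y)=B\,\frac{\mathrm{Ch}_K(1+2y)-1}{2K^2y}.$$

*Then $v_K$ is a polynomial of degree $K-1$ whose coefficients are non-negative and sum to at most $6^KB$. On $[-1,1]$ it satisfies $0\le v_K\le6^KB$ and $By_+-yv_K(y)\le B/K^2$.*

**Theorem 3.** *There is a rule with $\hat w\ge0$ such that*

$$\sup_{\mathcal P}\ \sup_t\ \mathbb E\|p_t^{\hat w}-p\|_+\le C\psi_n.$$

*Hence the minimax value of $\mathbb E\,\mathrm{Imb}$ over non-negative rules is $\Theta(\psi_n)$.*

### 4.3 Two routes to a polynomial rate

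**Theorem 4.**

*(a) On a cube, there is a real-valued rule such that*
$$\sup_{\mathcal P}\ \sup_t\ \mathbb E\|p_t^{\hat w}-p\|_+\le n^{-1/4}e^{C\log n/\log\log n}.$$
*It also satisfies $\mathbb E\,\hat w(T,X)^2\le6B$ for an independent unit $(X,T)$.*

*(b) On either covariate space, there is a rule with $0\le\hat w\le B$ such that*
$$\sup_{\mathcal P_W}\ \sup_t\ \mathbb E\|p_t^{\hat w}-p\|_+\le Cn^{-1/4}.$$
*Here $C$ depends only on $c$ and $\alpha$.*

*(c) On either covariate space, every real-valued rule satisfies $\sup_{\mathcal P_W}\mathbb E\,\mathrm{Imb}(\hat w)\ge\gamma n^{-1/4}$. This holds even with oracle rescaling at each dose.*

By (1), Theorems 3, 4(a) and 4(b) are generalization bounds with no IPM term left over. They hold uniformly over hypotheses with $l_{f_t}\in\mathcal G$.

Signed weights also escape Theorem 2 on a cube. Learn $\hat w$ from half the sample and average $\hat w\cdot L$ over the other half. Consider a fixed hypothesis with $l_{f_t}\in\mathcal G$ and losses in $[0,1]$. By (a), the expected absolute conditional bias is at most $n^{-1/4+o(1)}$ and the expected conditional variance is $O(1/n)$.

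### 4.4 Proposed algorithm

Let $\phi(x)=k_+(x,\cdot)$, which has norm one. Algorithm 1 accumulates the imbalance in a vector $\theta\in\mathcal H_+$ and turns it into a weight function $V(\theta)$. We use two kinds of map:

- a *link map* $V(\theta)(x)=v(\theta(x)/\|\theta\|_{\mathcal H_+})$, with $0/0=0$;
- the *linear map* $V(\theta)=\theta/2$.

---
**Algorithm 1** Sequential balancing within dose neighbourhoods

**Input:** the sample, a map $V$, $\delta=1/\lceil\sqrt n\rceil$ and $N=\lfloor cn\delta/4\rfloor$.

1. Split the sample into halves of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Let $X_1',\dots,X_N'$ be the first $N$ covariates of the second half.
2. Partition $[0,1]$ into intervals of length $\delta$. Perform steps 3–5 for each interval $I$.
3. If fewer than $N$ units of the first half have doses in $I$, set $\hat w=1$ on $I$ and move on. Otherwise, relabel the first $N$ such covariates as $X_1,\dots,X_N$.
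4. Set $\theta_0=0$. For $i=1,\dots,N$, set $w_i=V(\theta_{i-1})$ and $\theta_i=\theta_{i-1}+\phi(X_i')-w_i(X_i)\phi(X_i)$.
5. Set $\hat w(t,\cdot)=N^{-1}\sum_iw_i$ for $t\in I$.

**Output:** $\hat w$.

---

**Lemma 4.** *Let $q$ be a probability measure with $p\le Bq$. Run step 4 on independent $X_i\sim q$ and $X_i'\sim p$, and put $\bar w=N^{-1}\sum_iw_i$.*

*(a) Suppose the link $v:[-1,1]\to[0,M]$, with $M\ge1$, satisfies $By_+-yv(y)\le\kappa$ for all $y$. Then*
$$\mathbb E\|\bar wq-p\|_+\le\kappa+4M/\sqrt N.$$

*(b) For the linear map,*
$$\mathbb E\|\bar wq-p\|_+\le7\sqrt{B/N},\qquad \mathbb E\|\bar w\|_{\mathcal H_+}\le2\sqrt{BN},\qquad \mathbb E\,q(\bar w^2)\le6B.$$

The step link $v=B\mathbf 1\{y\ge0\}$ has $\kappa=0$. It gives the rate $n^{-1/2}$ with non-negative weights for a binary treatment.

This link also shows where the $n^{-1/3}$ heuristic fails. With $\delta\asymp n^{-1/3}$, it balances each *pooled neighbourhood* to expected accuracy $O(n^{-1/3})$. By Theorem 1, the same weights have worst-case imbalance at least $\gamma\psi_n$ at the individual doses. So replacing $p_t^w$ by its pooled version can cost order $\psi_n$, even for weights bounded by $B$.

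The objective (20) of [1] and Theorem 4 of its appendix make this replacement. Their Lemma 3 justifies it only for unweighted distributions. Their Theorem 3 retains $p_t^w$ and is not contradicted by our results.

## 5 Conclusion

Under overlap and a Gaussian-MMD Lipschitz shift, non-negative balancing weights for a continuous treatment have a logarithmic minimax rate, which we have determined up to constants. Signed weights on a cube, or a Wasserstein shift assumption, give the optimal exponent $1/4$.

These results are asymptotic and worst-case, and the hard distributions depend on $n$. They concern re-weighting and do not rule out faster dose-response estimation from an outcome model. We have not determined the rate for signed weights over $\mathcal P$ on $\mathbb R^d$, and for $\mathrm{Exc}$ we prove only a lower bound.

## A Expanded Related Work

The $K^{-2}$ barrier behind Theorem 1 is a relative of Korovkin's saturation theorem for positive polynomial operators [14]. Lemma 1 uses the classical Jackson kernel. The use of Chebyshev polynomials in Lemma 3 is familiar from the analysis of the Lanczos method. Densities that are non-negative polynomials of a test function appear in Lasserre's measure-based bounds [15].

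Lemma 4(a) is Blackwell's approachability argument [16]. The linear map is averaged constant-step stochastic gradient descent [17] applied to least-squares importance fitting [18].

Hiding structure below the resolution of the sample follows Robins and Ritov [19]. The testing steps are the standard ones of Le Cam and Assouad.

## B Proofs

We use two standard facts about the kernel $k^a$, $a>0$.

- The functions $e^{-a|x|^2/2}a^{|\beta|/2}x^\beta/\sqrt{\beta!}$, $\beta\in\mathbb N_0^d$, form an orthonormal basis of its RKHS [20]. The norm on $\mathbb R^d$ is translation invariant, and restriction to a cube does not increase it.
- $\iint k^a\,d\mu\,d\mu=\mathbb E|\hat\mu(\sqrt aZ)|^2$, where $\hat\mu$ is the Fourier transform and $Z\sim N(0,I_d)$.

All lower-bound distributions lie on the first coordinate axis, which we identify with $\mathbb R$. A function on this axis is extended by the factor $e^{-(x_2^2+\dots+x_d^2)/2}$, which preserves its sign and its RKHS norm. We write $\delta_z$ for a point mass.

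### B.1 Proof of Lemma 1

The function

$$J(u)=\Big(\frac{\sin(Ku/2)}{K\sin(u/2)}\Big)^6$$

is a trigonometric polynomial of degree $3(K-1)$ with $J(0)=1$. For $-4K<l\le4K$, put $u_l=\pi l/(4K)$ and $x_l=r\sin u_l$. Since $|\sin(u/2)|\ge|u|/\pi$ on $[-\pi,\pi]$,

$$0\le J(u_l)\le\min\{1,(4/|l|)^6\}.$$

Hence $\Sigma=\sum_lJ(u_l)$ satisfies $1\le\Sigma\le9+2\int_4^\infty(4/x)^6dx<11$. Define

$$\rho=\Sigma^{-1}\sum_lJ(u_l)\delta_{x_l},\qquad \nu=\Sigma^{-1}\sum_l(-1)^lJ(u_l)\delta_{x_l}.$$

Then $\rho$ is symmetric and $|\nu|\le\rho$.

We have $x_l=0$ only for $l=0$ and $l=4K$, both of which are even. Otherwise $|x_l|\ge r\sin(\pi/(4K))\ge\eta$. This proves item 1. Item 2 follows from $|x_l|\le\pi|l|\eta/2$ and the decay of $J(u_l)$.

For every integer $m$ with $|m|<4K$, we have $\sum_l(-1)^le^{imu_l}=0$. The polynomial $J(u)\sin^ju$ has degree less than $4K$ when $j<K$. So the moments of $\nu$ of orders $0,\dots,K-1$ vanish. Taylor's theorem gives $|\hat\nu(\omega)|\le(r|\omega|)^K/K!$. Since $\mathbb EZ_1^{2K}\le2^KK!$,

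$$\|\nu\|^2\le(2r^2)^K/K!\le(2er^2/K)^K.\qquad\square$$

### B.2 Two subpopulations that no non-negative weight balances together

Put $\zeta_0=(1-c)/44$ and $D=\lceil4C_0/\zeta_0\rceil$. Apply Lemma 1 with these parameters:

- on the cube, $r=R/(4D+1)$ and $K=\lceil12\log n/\log\log n\rceil$;
- on $\mathbb R^d$, $K=\lceil10\log n\rceil$ and $r^2=K/(2e^2)$.

In both cases $r$ is bounded away from zero, and for large $n$

$$\|\nu\|\le n^{-5},\qquad\eta^2\asymp\psi_n. \tag{2}$$

For $i=1,\dots,D$, let $z_i=4ri$, and let $\rho_i,\nu_i$ be the translates of $\rho,\nu$ by $z_i$. The *clusters* $[z_i-r,z_i+r]$ are disjoint and lie in $\mathcal X$. For $a\in[0,1]^D$, define

$$Q_a=\frac1D\sum_i\big[(1-a_i)\delta_{z_i}+a_i\rho_i\big].$$

With $e_i$ the $i$th unit vector, put

$$p=Q_{(1/D,\dots,1/D)},\qquad P_i=cp+(1-c)Q_{e_i}.$$

Then $p=D^{-1}\sum_iP_i$. Symmetry of $\rho$ gives $|\hat\rho(\omega)-1|\le C_0\eta^2\omega^2/2$, so

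$$\|Q_a-Q_{a'}\|\le\|\rho-\delta_0\|\le C\eta^2\quad\text{for all }a,a'. \tag{3}$$

**Lemma 5.** *Fix $j$. There are a constant $\gamma_1>0$ and, for large $n$, a set $\mathcal F\subset\mathcal G$ of three non-negative functions with the following property. Let $a_j\le1/D$, $\beta\in[\frac{1-c}4,\frac{1-c}2]$, $w\ge0$ and $\lambda_\pm\ge0$. Put $Q_\pm=\lambda_\pm w\,(P_j\pm\beta\nu_j/D)$. Then*

$$\max_\pm\max_{f\in\mathcal F}|Q_\pm(f)-Q_a(f)|>\gamma_1\eta^2.$$

*Proof.* Since $P_j\ge(1-c)|\nu_j|/D$, both $Q_+$ and $Q_-$ are non-negative measures.

*Test functions.* Define

$$\ell_i(x)=\prod_{l\ne i}\frac{x-z_l}{z_i-z_l},\qquad h_i(x)=\ell_i(x)^4e^{-(x-z_i)^2/2},\qquad g(x)=(x-z_j)^2h_j(x).$$

Each $h_i$, and also $g$, is a translate of $e^{-x^2/2}$ times a polynomial. The degree and coefficients of that polynomial are bounded uniformly in $n$, because $r$ is bounded away from zero. So the RKHS norms of these functions are at most a constant $A_0$, and their first three derivatives are uniformly bounded.

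Fix one index $i\ne j$. Take $\mathcal F=\{h_i,h_j,g\}/A_0$ and $\gamma_1=C_0/(2A_0D^2)$.

We have $h_l(z_{l'})=\mathbf 1\{l=l'\}$ and $g(x)=\mathbf 1\{l=j\}(x-z_j)^2+O(|x-z_l|^3)$ for every $l$. Item 2 of Lemma 1 and $a_j\le1/D$ give

$$Q_a(h_i)=\tfrac1D+O(\eta),\qquad Q_a(h_j)=\tfrac1D+O(\eta),\qquad Q_a(g)\le\frac{C_0\eta^2}{D^2}+O(\eta^3).$$

Suppose the conclusion fails. Then for large $n$ and both signs,

$$Q_\pm(h_i)=\tfrac1D+O(\eta),\qquad Q_\pm(h_j)=\tfrac1D+O(\eta),\qquad Q_\pm(g)\le\frac{2C_0\eta^2}{D^2}. \tag{4}$$

*The central atom carries most of the cluster.* Every support point other than $z_j$ is at distance at least $\eta$ from $z_j$. At such points $0\le h_j\le g/\eta^2$. Since $Q_\pm\ge0$, (4) implies

$$\frac1D-\frac{2C_0}{D^2}-O(\eta)\le Q_\pm(\{z_j\})\le\frac1D+O(\eta).$$

Because $2C_0/D\le\zeta_0/2$, it follows that

$$Q_+(\{z_j\})/Q_-(\{z_j\})\le1+\zeta_0+O(\eta). \tag{5}$$

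*The two scalars nearly agree.* On cluster $j$ we have $|\ell_j|\ge(3/4)^D$, $|\ell_i|\le C\min(1,|x-z_j|)$ and $|x-z_i|\ge|x-z_j|$. Thus $h_i\le Cg$ there, and this cluster contributes $O(\eta^2)$ to $Q_\pm(h_i)$. Outside the cluster, $Q_\pm=\lambda_\pm wP_j$. So (4) gives $\lambda_+/\lambda_-=1+O(\eta)$.

*Contradiction.* Put $\zeta=\beta\nu(\{0\})/(DP_j(\{z_j\}))$. Since $(1-c)\nu(\{0\})/D\le P_j(\{z_j\})\le1/D$, we have $\zeta_0\le\zeta\le1/2$. Therefore

$$\frac{Q_+(\{z_j\})}{Q_-(\{z_j\})}=\frac{\lambda_+}{\lambda_-}\cdot\frac{1+\zeta}{1-\zeta}\ge1+2\zeta_0-O(\eta).$$

This contradicts (5) for large $n$. All implied constants are independent of $a,\beta,w$ and $\lambda_\pm$. $\square$

### B.3 Proof of Theorem 1

*Choice of cluster.* Let $q^\circ$ and $r_\circ$ be the centre and radius of the smallest MMD ball containing $P_1,\dots,P_D$. In a Hilbert space, this centre is a convex combination $q^\circ=\sum_i\omega_iP_i$ of points at distance exactly $r_\circ$ from it. Hence every finite signed measure $Q$ satisfies

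$$\max_i\|Q-P_i\|^2\ge\sum_i\omega_i\|Q-P_i\|^2=\|Q-q^\circ\|^2+r_\circ^2. \tag{6}$$

By (3), $r_\circ\le C\eta^2$. Choose $j$ with $\omega_j\le1/D$. Then both $p$ and $q^\circ$ have the form $Q_a$ with $a_j\le1/D$.

*The hard laws.* Let $T$ be uniform and $Y^t\equiv0$. Divide $[0,1]$ into $2D$ equal intervals. Define a base path that equals $P_i$ on interval $2i-1$ and moves linearly from $P_i$ to $P_{i+1}$ on interval $2i$, with $P_{D+1}=P_1$. Its average over $[0,1]$ is $p$.

Divide interval $2j-1$ into $n^4$ cells $[t_l,t_l+\tau]$, where $\tau=1/(2Dn^4)$. For $\sigma\in\{\pm1\}^{n^4}$, replace the base path on cell $l$ by

$$p_t=P_j+\sigma_l\,\frac{1-c}{2D}\,\sin\Big(\frac{2\pi(t-t_l)}\tau\Big)\nu_j .$$

Each perturbation integrates to zero over its cell, so $X$ still has law $p$. Each $p_t$ is a probability measure on the support of $p$, and $p_t\ge cp$. Set $p_{T|X}(t|x)=p_t(\{x\})/p(\{x\})$ on that support and $p_{T|X}=1$ elsewhere. Then Assumption 2 holds.

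The path is continuous. Its MMD speed is $O(\eta^2)$ on the linear pieces by (3), and at most $2\pi n^4\|\nu\|\le2\pi/n$ on the cells by (2). So for large $n$ all these laws belong to $\mathcal P$.

*Testing.* Call a dose *good* if it lies in a cell and the sine above has absolute value at least $1/2$. The good doses have measure $1/(3D)$. At a good dose in cell $l$, the two values of $\sigma_l$ give a pair $P_j\pm\beta\nu_j/D$ as in Lemma 5.

Draw $\sigma$ uniformly. With probability at least $1-n\tau\ge1/2$, no observed dose lies in cell $l$. Conditionally on this event, $\sigma_l$ is uniform and independent of $\hat w$. By Lemma 5, for each value of $\hat w(t,\cdot)$ at least one sign of $\sigma_l$ defeats every scalar. So for each target $Q_a\in\{p,q^\circ\}$ and each good $t$,

$$\Pr\Big(\inf_{\lambda\ge0}\|\lambda p_t^{\hat w}-Q_a\|\ge\gamma_1\eta^2\Big)\ge\frac14. \tag{7}$$

Take $Q_a=p$, integrate over the good doses and use (2). This proves the bound for $\mathrm{Imb}$.

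For $\mathrm{Exc}$, note that the path visits every $P_i$ and stays within $n^{-5}$ of their convex hull. Hence $\mathrm{IPM}^*\le r_\circ+n^{-5}$. If $\|Q-q^\circ\|\ge\gamma_1\eta^2$, then (6) and $r_\circ\le C\eta^2$ give

$$\mathrm{IPM}_{max}(Q)-\mathrm{IPM}^*\ge\sqrt{r_\circ^2+\gamma_1^2\eta^4}-r_\circ-n^{-5}\ge\gamma\eta^2.$$

The left side is non-negative for every $Q$. Applying (7) with $Q_a=q^\circ$ and integrating completes the proof. $\square$

### B.4 Proof of Theorem 2

Use the same laws of $(X,T)$. Let $w_\sigma(t,x)\ge0$ be the sum over $i$ of the expectation of $W_i$ when unit $i$ is fixed at $(x,t)$ and the other units follow the law indexed by $\sigma$. For every bounded $F$,

$$\mathbb E_\sigma\sum_iW_iF(T_i,X_i)=\int_0^1p_t^{w_\sigma}(F(t,\cdot))\,dt. \tag{8}$$

Flipping one sign changes the law of one unit by at most $\tau$ in total variation. Since $0\le W_i\le1$, it changes $w_\sigma$ by at most $n^2\tau\le n^{-2}$ at every point.

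Write $\Delta_\sigma(t)=\max_{f\in\mathcal F}|(p_t^{w_\sigma}-p)(f)|$, with $p_t$ taken under $\sigma$. Let $t$ be good, and let $\sigma,\sigma'$ differ only in its cell. Apply Lemma 5 with $w=w_\sigma(t,\cdot)$, $\lambda_\pm=1$ and $Q_a=p$. Since $|f|\le1$ on $\mathcal F$,

$$\Delta_\sigma(t)+\Delta_{\sigma'}(t)\ge\gamma_1\eta^2-n^{-2}.$$

Averaging over $\sigma$ shows that $\int\Delta_\sigma(t)\,dt\ge\gamma\eta^2$ for some $\sigma$. There are three functions and two signs. So there exist $h\in\mathcal F$ and a measurable $S\subset[0,1]$ such that

$$\Big|\int_S(p_t^{w_\sigma}-p)(h)\,dt\Big|\ge\gamma\eta^2/6.$$

Set $Y^t=\mathbf 1_S(t)\sqrt{h(X)}\in[0,1]$. These outcomes satisfy Assumption 1 and do not affect the $W_i$. The zero hypothesis has $l_{f_t}=\mathbf 1_S(t)h\in\mathcal G$. By (8), the last display bounds the absolute bias from below. $\square$

### B.5 Proof of Lemma 2

By the Cauchy–Schwarz inequality in the $j$th tensor power of $\mathcal H_+$,

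$$|\nu(g_1\cdots g_j)|^2\le\iint k_+^j\,d\nu\,d\nu=2^{-j}\sum_{a=0}^j\binom ja\iint k^a\,d\nu\,d\nu.$$

The term $a=0$ vanishes. It therefore suffices to bound the MMD norm of $\nu$ for each kernel $k^a$ with $1\le a\le K$.

(a) Let $f$ lie in the unit ball of the RKHS of $k^a$, and write $f(x)=e^{-|x|^2/2}F(x)$. By the basis expansion and Cauchy–Schwarz, $F(z)=\sum_\beta F_\beta z^\beta$ is entire and

$$|F(z)|\le e^{(a-1)|z|^2/2}e^{a|z|^2/2}\le e^{K|z|^2},\qquad z\in\mathbb C^d.$$

Put $S_l=\sum_{|\beta|=l}F_\beta^2$. Parseval's identity on the torus $|z_1|=\dots=|z_d|=s$ gives $S_ls^{2l}\le e^{2Kds^2}$. Taking $s^2=l/(2Kd)$ yields $S_l\le(2eKd/l)^l$ for $l\ge1$. Also $S_0\le1$.

Split $f$ according to whether $|\beta|\le m$ or $|\beta|>m$. In the RKHS of $k$, the first part has squared norm

$$\sum_{|\beta|\le m}\beta!\,F_\beta^2\le\sum_{l\le m}l!\,S_l\le2(AK)^m.$$

There are at most $d^l$ multi-indices of degree $l$. So on the cube the second part is bounded in absolute value by

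$$\sum_{l>m}R^l\sqrt{d^lS_l}\le\sum_{l>m}(AK/m)^{l/2}\le(AK/m)^{m/2}.$$

Integrating both parts against $\nu$ and using $|\nu|(\mathcal X)\le2$ proves (a).

(b) On $\{|\omega|\le\Omega\}$, the density of $\sqrt aZ$ is at most $e^{\Omega^2/2}$ times that of $Z$. Elsewhere we use $|\hat\nu|\le2$. Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$, Markov's inequality gives

$$\mathbb E|\hat\nu(\sqrt aZ)|^2\le e^{\Omega^2/2}\|\nu\|^2+4\cdot2^{d/2}e^{-\Omega^2/(4K)}.$$

Taking square roots proves (b). $\square$

### B.6 Proof of Lemma 3

All roots of $y\mapsto\mathrm{Ch}_K(1+2y)$ are real and negative, and its value at zero is $1$. So its coefficients are non-negative. Its linear coefficient is $2K^2$.

It follows that $v_K$ has non-negative coefficients, $v_K(0)=B$ and $v_K(1)\le B\,\mathrm{Ch}_K(3)\le6^KB$. In particular, $|v_K|\le6^KB$ on $[-1,1]$ and $v_K\ge B$ on $[0,1]$.

For $y\in[-1,0)$ we have $|\mathrm{Ch}_K(1+2y)|\le1$. Hence $0\le-yv_K(y)\le B/K^2$. $\square$

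### B.7 Proof of Lemma 4

In this proof, norms of vectors are taken in $\mathcal H_+$. Let $w^*=dp/dq\in[0,B]$ and $\xi_i=\theta_i-\theta_{i-1}$. Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ steps.

The vector $\mathbb E_{i-1}\xi_i$ is the kernel mean of $p-w_iq$. So $N$ times the kernel mean of $p-\bar wq$ equals $\theta_N-\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)$. Orthogonality of martingale differences gives

$$N\,\mathbb E\|\bar wq-p\|_+\le\big(\mathbb E\|\theta_N\|^2\big)^{1/2}+\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}. \tag{9}$$

(a) Here $\|\xi_i\|\le2M$. With $g=\theta_{i-1}/\|\theta_{i-1}\|$,

$$\langle\theta_{i-1},\mathbb E_{i-1}\xi_i\rangle=\|\theta_{i-1}\|\int g\,(w^*-v(g))\,dq\le\kappa\|\theta_{i-1}\|.$$

So $u_i=(\mathbb E\|\theta_i\|^2)^{1/2}$ satisfies $u_i^2\le(u_{i-1}+\kappa)^2+4M^2$. By induction, $u_i\le i\kappa+2M\sqrt i$. Substituting into (9) proves (a).

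(b) Here $\mathbb E_{i-1}\|\xi_i\|^2\le2+2q(w_i^2)$ and $\theta_{i-1}=2w_i$. Therefore

$$\mathbb E_{i-1}\|\theta_i\|^2-\|\theta_{i-1}\|^2\le2+q(4w_iw^*-2w_i^2)\le2+4q(w^{*2})-q(w_i^2)\le6B-q(w_i^2).$$

Summing gives $\mathbb E\|\theta_i\|^2+\sum_{l\le i}\mathbb E\,q(w_l^2)\le6Bi$. The second and third claims follow by convexity. Also $\sum_i\mathbb E\|\xi_i\|^2\le14BN$. Since $\sqrt6+\sqrt{14}<7$, (9) gives the first claim. $\square$

### B.8 Proofs of Theorem 3 and Theorem 4(a, b)

Fix an interval $I$ of Algorithm 1 and a dose $t\in I$. Let $q$ be the law of $X$ given $T\in I$, and put $\nu=p_t-q$. Since $q$ is a mixture of the $p_s$ with $s\in I$, we have $p\le Bq$ and $\|\nu\|\le\alpha\delta$.

The number of first-half doses in $I$ is binomial with mean at least $2N$. By Chernoff's bound, it is below $N$ with probability at most $e^{-N/4}$. On that event the error is at most $2$. Since $N\asymp\sqrt n$, this contribution is negligible.

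Conditionally on the complementary event, the selected covariates are i.i.d. from $q$ and independent of the second half. So Lemma 4 applies, and

$$\|p_t^{\hat w}-p\|_+\le\|\bar wq-p\|_++\sup_{\|h\|_{\mathcal H_+}\le1}|\nu(h\bar w)|. \tag{10}$$

**Theorem 3.** Use the link $v_K$, and put $M=6^KB$. By Lemmas 3 and 4, the first term of (10) has expectation at most $B/K^2+4M/\sqrt N$.

The function $h\bar w$ is a non-negative combination of products of at most $K$ unit-ball functions, with coefficients summing to at most $M$. So the second term is at most $M$ times the bound of Lemma 2.

On the cube, take $m=\lceil144AK\rceil$. For $K\ge2$, the second term is at most

$$e^{CK\log K}\alpha\delta+2B\,2^{-K}.$$

Choose $K=\lfloor b\log n/\log\log n\rfloor$, with a constant $b>0$ small enough that $e^{CK\log K}\le n^{1/4}$.

On $\mathbb R^d$, take $\Omega=\sqrt{\log n}$ and $K=\lfloor\Omega/5\rfloor$. Then $\Omega^2/(8K)\ge3K$, and the second term is at most

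$$Mn^{1/4}\alpha\delta+C2^{-K}.$$

In both cases $M=n^{o(1)}$ and $\delta\le n^{-1/2}$. The total is therefore $O(K^{-2})=O(\psi_n)$.

**Theorem 4(a).** Use the linear map. The first term of (10) has expectation $O(n^{-1/4})$. Apply Lemma 2(a) with $K=2$ and $m=\lceil2\log n/\log\log n\rceil$. The second term has expectation at most

$$4\sqrt{BN}\,\big[(2A)^{m/2}\alpha\delta+(2A/m)^{m/2}\big].$$

Here $(2A)^{m/2}=e^{O(\log n/\log\log n)}$ and $(2A/m)^{m/2}=n^{-1+o(1)}$. This gives the stated rate. Averaging the last bound of Lemma 4(b) over the intervals gives the second-moment bound.

**Theorem 4(b).** Use the link $v(y)=B\min\{1,(1+y/u)_+\}$ with $u=n^{-1/4}$. It satisfies Lemma 4(a) with $M=B$ and $\kappa=Bu$.

Unit-ball functions of $\mathcal H_+$ are bounded by one and are 1-Lipschitz. So $h\bar w$ is $(2B/u)$-Lipschitz. On $\mathcal P_W$, convexity gives $W_1(p_t,q)\le\alpha\delta$. The expectation of (10) is therefore at most

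$$Bu+4B/\sqrt N+2B\alpha\delta/u=O(n^{-1/4}).\qquad\square$$

### B.9 Proof of Theorem 4(c)

Fix $z<0$ on the first axis of $\mathcal X$. Let $\eta=bn^{-1/4}$, where $b>0$ is a small constant. As $\eta\to0$, the vectors

$$k(z,\cdot),\qquad k(0,\cdot),\qquad \frac{k(\eta,\cdot)-k(0,\cdot)}\eta$$

converge in the RKHS to three linearly independent vectors. So there is a constant $\gamma_0>0$ such that, for large $n$,

$$\|\mu_0\delta_z+\mu_1\delta_0+\mu_2\delta_\eta\|\ge\gamma_0\max\{|\mu_0|,\,|\mu_1+\mu_2|,\,\eta|\mu_2|\}. \tag{11}$$

*The hard laws.* Define

$$U_s=\tfrac13\big[\delta_z+(1+s)\delta_0+(1-s)\delta_\eta\big].$$

Let $T$ be uniform and $Y^t\equiv0$. Divide $[0,1]$ into $m=\lfloor\alpha/(2\pi\eta^2)\rfloor$ equal cells. For $\sigma\in\{\pm1\}^m$ and $t$ in cell $l$, set

$$p_t=U_{s(t)},\qquad s(t)=\tfrac{1-c}2(2t-1)+\sigma_l\,\eta\sin(2\pi mt).$$

Then $p=U_0$. For large $n$ we have $|s(t)|\le\min(1-c,2/3)$, so overlap holds. Since $W_1(U_s,U_{s'})=\eta|s-s'|/3$, the path has Wasserstein speed at most $(\eta+\alpha)/3\le\alpha$. Thus all these laws belong to $\mathcal P_W$.

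All atoms have mass at least $1/9$. Flipping one sign therefore gives a Kullback–Leibler divergence of at most $Cn\eta^2/m\le Cb^4$ between the sample laws. By Pinsker's inequality, we can choose $b$ so that their total variation distance is at most $1/2$.

*No weight function fits both signs.* Consider doses $t\ge3/4$ with $|\sin(2\pi mt)|\ge1/2$. Their measure tends to $1/6$. At such a dose, the two possible values $s_+>s_-$ of $s(t)$ satisfy $s_+-s_-\ge\eta$ and $s_+\ge(1-c)/4$.

Let $w$ take real values $w_0,w_1,w_2$ at $z,0,\eta$. Let $\xi>0$ be a small constant, and suppose that for some real $\lambda_\pm$,

$$\|\lambda_\pm wU_{s_\pm}-p\|\le\gamma_0\xi\eta/3\quad\text{for both signs.}$$

By (11),

$$|\lambda_\pm w_0-1|\le\xi\eta,$$
$$\big|\lambda_\pm[w_1+w_2+s_\pm(w_1-w_2)]-2\big|\le\xi\eta,$$
$$|\lambda_\pm w_2(1-s_\pm)-1|\le\xi.$$

The first inequality forces $w_0\ne0$. Rescale so that $w_0=1$. Then $\lambda_\pm=1+O(\xi\eta)$, and the second inequality gives

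$$w_1+w_2+s_\pm(w_1-w_2)=2+O(\xi\eta).$$

Subtracting these two equations yields $w_1-w_2=O(\xi)$, and hence $w_2=1+O(\xi)$. The third inequality now gives $s_+=O(\xi)$. The implied constants are absolute, so this is impossible when $\xi$ is a sufficiently small multiple of $1-c$.

*Conclusion.* Draw $\sigma$ uniformly, and fix one of the doses above. The sets of weight functions that achieve error at most $\gamma_0\xi\eta/3$ under the two signs are disjoint, even after rescaling. The two sample laws are within $1/2$ in total variation. So the rule exceeds this error with probability at least $1/4$. Integrating over these doses gives $\sup_{\mathcal P_W}\mathbb E\,\mathrm{Imb}(\hat w)\ge\gamma n^{-1/4}$. $\square$
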